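# Sensitivity Analysis and Planar Minimum Cuts: The Range of Every Parameter in O(n log n) Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochbaum and Pathria solved two forest harvesting problems on a grid of $n$ cells in $O(n^2\log n)$ time, and asked how the optimal layout responds to changes in the data. We show that $O(n\log n)$ time suffices to find an optimal layout together with, for every parameter, the optimal value as a function of that parameter alone and the exact range over which the layout stays optimal. The cell structure may be any planar bipartite graph, and the data may be any real numbers with the border parameters nonnegative. On a grid, preprocessing of the same cost allows the problem to be re-solved exactly after any revision of the data in an $\ell\times\ell$ square that keeps the border parameters nonnegative. The new optimal value takes $O(\ell^2\log\ell)$ time, independent of $n$.

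The underlying theorem concerns minimum cuts in directed planar networks with any number of sources and sinks. For such networks we compute a maximum flow, and the loss of flow caused by the deletion of each single arc, in deterministic, strongly polynomial $O(n\log n)$ time. The best published strongly polynomial bound known to us for the flow alone is $O(n\log^3 n/(\log\log n)^2)$.

**Additional Keywords:** forest harvesting, sensitivity analysis, min-marginals, maximum flow, submodular function

## Introduction

A forest manager has computed an optimal harvesting layout. The computation used estimates of timber value and of habitat value, and each estimate is open to dispute. Which of them matter, and by how much may each be wrong before the layout should be changed?

Hochbaum and Pathria (1997) raised this question after reducing two harvesting models to a minimum cut problem. One model charges for each pair of adjacent harvested cells. The other rewards each border between a harvested and an unharvested cell. We treat two forms of their question.

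**Problem 1: Ranging Every Parameter.** For each benefit and each cost, the others being held fixed, we want the optimal value as a function of that parameter. This amounts to finding the best layout subject to each possible decision on one cell, or on two adjacent cells. In computer vision these values are called *min-marginals*, and Kohli and Torr (2008) obtain them by re-optimizing a flow once for each variable. We know of no published subquadratic bound for planar networks with many sources and sinks. We obtain all the values in $O(n\log n)$ time.

Several special cases have been studied separately.

- *Solving once.* Borradaile et al. (2017) find a maximum flow in a directed planar network with many sources and sinks in $O(n\log^3 n)$ time. Gawrychowski and Karczmarz (2018) save a factor of $(\log\log n)^2$. The bound $O(n\log n)$ was known for one source and one sink (Borradaile and Klein 2009). The almost linear algorithm of Chen et al. (2022) for general networks depends on the size of the numbers.
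- *One source, every sink.* Łącki et al. (2012) compute the maximum flow values from one source to each other vertex of a planar digraph in $O(n\log^3 n)$ total time. This is the closest earlier result. Without planarity, truly subquadratic time would contradict the Strong Exponential Time Hypothesis, even for sparse networks (Abboud, Vassilevska Williams and Yu 2018).
- *Deleting each arc.* The resulting loss of flow is the *vitality* of the arc. Ausiello et al. (2019) compute all vitalities quickly when the source and sink share a face. Balzotti and Franciosa (2022) treat undirected planar graphs, approximately or with small integer capacities.

Our algorithm solves each of these problems exactly in $O(n\log n)$ time on every planar digraph.

**Problem 2: Revising One Part of the Forest.** A fire or a new survey changes many parameters at once, all within a small area. The best response may involve distant cells, so re-solving that area with its surroundings frozen can give the wrong answer. For grids we compute the true new optimal value in time nearly proportional to the revised area.

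The method is two-pass dynamic programming, as in the min-sum algorithm (Kschischang, Frey and Loeliger 2001). A region with $k$ boundary variables would ordinarily need a table of $2^k$ numbers. Here $O(k^2)$ numbers suffice. These tables are the counterpart for cuts of the dense distance graphs of Fakcharoenphol and Rao (2006), and the polytopes they describe are the polypositroids of Lam and Postnikov (2024). We join two regions one boundary point at a time, much as Borradaile et al. (2017) restore flow conservation along a separator.

The running time comes from two further steps. We join two tables in $O(k^2)$ time, which is linear in their size. We also decompose any planar graph of degree at most three into discs, without holes, whose squared boundary sizes sum to $O(n\log n)$.

The next section states the problems formally. The section after it develops the tables and the decomposition, and the algorithms follow. Running times count additions, subtractions and comparisons of data at unit cost.

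## Formal Description of the Sensitivity Problems

Let $G=(V,E)$ be the simple planar graph whose $n$ vertices are the cells and whose edges are the borders. A layout is the set $S$ of harvested cells. Hochbaum and Pathria show that both of their models are, up to an additive constant, instances of *Generalized Independent Set*:

$$\text{maximize}\quad \sum_{v\in S}W_v-\sum_{e\subseteq S}P_e .$$

With harvest benefits $H_v$ and adjacency costs $C_e$, one takes $W_v=H_v$ and $P_e=C_e$. With old growth benefits $U_v$ and border benefits $B_e$, one takes $W_v=H_v-U_v+\sum_{e\ni v}B_e$ and $P_e=2B_e$. We assume $P_e\ge0$.

We work with a more general problem, in which $G$ need not be bipartite.

**Problem Name:** *Planar Cut: All Conditional Optima*

**Instance:** *A simple planar graph $G=(V,E)$, a real weight $w(v)$ for each vertex, and capacities $c(u,v),c(v,u)\ge0$ for each edge $\{u,v\}$. The cost of $X\subseteq V$ is*

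$$F(X)=\sum_{u\in X,\ v\notin X}c(u,v)-\sum_{v\in X}w(v).$$

**Optimization Problem:** *For every set $Q$ consisting of one vertex or of two adjacent vertices, and every $R\subseteq Q$, find $\min\{F(X):X\cap Q=R\}$.*

Suppose the cell structure is bipartite with sides $V_1,V_2$. Put $w=W$ on $V_1$ and $w=-W$ on $V_2$. Give each edge $e$ capacity $P_e$ from $V_1$ to $V_2$, and zero in the other direction. The layout $S=(X\cap V_1)\cup(V_2\setminus X)$ then has value $W(V_2)-F(X)$. This is the reduction of Hochbaum and Pathria.

A set function $f$ is *submodular* if $f(S)+f(S')\ge f(S\cap S')+f(S\cup S')$ for all $S,S'$. The function $F$ is submodular, so the intersection of its minimizers is a minimizer. We call it the *smallest minimizer*.

It is convenient to put the variables on the edges of a graph, as in Forney (2001). A *wiring* is a connected loopless graph of maximum degree three, drawn on the sphere. Its edges are *wires*, and each wire is on or off. Each node has a cost that is a submodular function of the set of its wires that are on.

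To turn an instance into a wiring, first make $G$ connected with edges of capacity zero. We may assume $n\ge2$. Let $\Omega$ exceed the sum of the absolute values of all the data.

- Subdivide each edge $\{u,v\}$ by a *border node*. It costs $c(u,v)$ if only the wire toward $u$ is on, $c(v,u)$ if only the wire toward $v$ is on, and zero otherwise.
- Replace each vertex $v$ by a tree made of one *weight node* and some *equality nodes*. The weight node has degree one, and costs $-w(v)$ if its wire is on and zero otherwise. An equality node costs zero if its wires agree and $\Omega$ otherwise.

The wiring has $O(n)$ nodes. Even if the wires of one border node or weight node are prescribed, an optimal setting pays no $\Omega$, and so describes a set $X$ of the same cost. The conditional optima of the instance are therefore conditional optima of the wiring. This remains true if wires are subdivided by further equality nodes.

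## Minimum Cuts and Boundary Tables

### Circular Functions

Let $f$ be submodular on the subsets of $T=\{1,\dots,k\}$. The elements of $T$ are called *terminals* and are arranged around a circle. Writing $y(S)=\sum_{t\in S}y_t$, the *base polytope* of $f$ is

$$\mathcal B(f)=\{y\in\mathbb R^T:\ y(S)\le f(S)-f(\emptyset)\text{ for all }S,\ \ y(T)=f(T)-f(\emptyset)\}.$$

We use the following standard facts (Edmonds 1970, Fujishige 2005). The vertices of $\mathcal B(f)$ are the *greedy vectors*, obtained by adding the terminals in some order and recording the increments of $f$. In particular, the maximum of $y(S)$ over $\mathcal B(f)$ is $f(S)-f(\emptyset)$. Also, minimizing a submodular function over some of its variables leaves a submodular function of the rest.

**Definition:** The *table* of $f$ lists its values on the cyclic intervals of $T$, including $\emptyset$ and $T$. The function $f$ is *circular* if the equation and the inequalities for cyclic intervals suffice to define $\mathcal B(f)$.

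Every submodular function of at most three terminals is circular, since every subset is then a cyclic interval.

For $0\le a\le b\le k$, write $(a,b]=\{a+1,\dots,b\}$. The table consists of the two triangular arrays

$$A(a,b)=f\big((a,b]\big),\qquad \bar A(a,b)=f\big(T\setminus(a,b]\big).$$

Substitute $y_t=\pi_t-\pi_{t-1}$. The equation and the interval inequalities become

$$\pi_b-\pi_a\le D(a,b)\qquad(0\le a,b\le k),\tag{1}$$

where $D(a,b)=A(a,b)-f(\emptyset)$ and $D(b,a)=\bar A(a,b)-f(T)$ for $a\le b$.

Each $D(a,b)$ is the maximum of $\pi_b-\pi_a$ over $\mathcal B(f)$. Hence $D$ satisfies the triangle inequality. For the same reason, $f$ is circular as soon as $\mathcal B(f)$ is described by *some* system of bounds on differences $\pi_b-\pi_a$.

Our basic operation joins the neighboring terminals $1$ and $k$ by a wire and sets that wire optimally. For $k\ge2$ and $Z=\{1,k\}$, *closing* $f$ gives the submodular function

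$$f'(S)=\min\{f(S),\,f(S\cup Z)\},\qquad S\subseteq T'=\{2,\dots,k-1\}.$$

**Lemma 1** *If $f$ is circular, then so is $f'$. With $l=1$ and $r=k-1$, the table of $f'$ is given for $l\le a\le b\le r$ by*

$$A'(a,b)=\min\big\{A(a,b)+\min\{0,f(Z)-f(\emptyset)\},\ \ \bar A(l,a)+\bar A(b,r)-f(T)\big\},\tag{2}$$

$$\bar A'(a,b)=\min\big\{\bar A(a,b)+\min\{0,f(T')-f(T)\},\ \ A(l,a)+A(b,r)-f(\emptyset)\big\}.\tag{3}$$

**Proof:** The interval $[f(T)-f(T'),\ f(Z)-f(\emptyset)]$ is nonempty by submodularity. Let $\gamma$ be its point nearest to zero. We first show that

$$f'(\emptyset)=f(\emptyset)+\min\{0,\gamma\},\qquad \mathcal B(f')=\{y|_{T'}:\ y\in\mathcal B(f),\ y(Z)=\gamma\}.\tag{4}$$

Put $g(S)=\min\{f(S),\,f(S\cup Z)-\gamma\}-f(\emptyset)$. By submodularity, $f(S\cup Z)-f(S)$ lies in the above interval for every $S\subseteq T'$. There are three cases.

- If $\gamma=0$, then $f'(\emptyset)=f(\emptyset)$ and $g(S)=f'(S)-f(\emptyset)$.
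- If $\gamma<0$, then $\gamma=f(Z)-f(\emptyset)$, $f'(S)=f(S\cup Z)$, and $g(S)=f(S\cup Z)-f(Z)$.
- If $\gamma>0$, then $f'(S)=f(S)$ and $g(S)=f(S)-f(\emptyset)$.

In each case the first part of (4) holds and $g=f'-f'(\emptyset)$. Also $g(T')=f(T)-f(\emptyset)-\gamma$.

Let $\hat f$ be $f$ with $Z$ treated as a single terminal. What we have just shown says that $y'\in\mathcal B(f')$ if and only if $(y',\gamma)\in\mathcal B(\hat f)$. The map $y\mapsto(y|_{T'},y(Z))$ sends $\mathcal B(f)$ into $\mathcal B(\hat f)$. It is onto, because every greedy vector of $\hat f$ is the image of a greedy vector of $f$. This proves (4).

Since $y(T)$ is fixed, the condition $y(Z)=\gamma$ just fixes $\pi_r-\pi_l$. Thus $\mathcal B(f')$ is obtained from a system of difference bounds by eliminating $\pi_0$ and $\pi_k$. Fourier–Motzkin elimination produces only difference bounds, so $f'$ is circular.

Now let $S=(a,b]$. For $y\in\mathcal B(f)$,

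$$y(S\cup Z)=f(T)-f(\emptyset)+(\pi_b+\pi_l-\pi_a-\pi_r).$$

Maximize the last term subject to (1). The dual problem ships one unit from each of $a,r$ and delivers one unit to each of $b,l$, at costs $D$. By the triangle inequality its value is

$$\min\{D(a,b)+D(r,l),\ D(a,l)+D(r,b)\}.$$

Therefore

$$f(S\cup Z)=\min\{A(a,b)+f(Z)-f(\emptyset),\ \ \bar A(l,a)+\bar A(b,r)-f(T)\},$$

which gives (2). Finally, the function $S\mapsto f(T\setminus S)$ is submodular with base polytope $-\mathcal B(f)$, so it is circular. Applying (2) to it gives (3). ■

### Joining Two Tables

Applying Lemma 1 entry by entry would cost $O(k^2)$ for each closing. The next lemma performs all the closings along a common boundary within that time.

**Lemma 2** *Let $f_1,f_2$ be circular functions on disjoint sets of terminals, $k$ in all. List the terminals of $f_1$ and then those of $f_2$, each in cyclic order. Closing $f_1+f_2$ a total of $m\le k/2$ times gives a circular function. Its table can be computed from the two given tables in $O(k^2+1)$ time.*

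**Proof:** The base polytope of $f_1+f_2$ is $\mathcal B(f_1)\times\mathcal B(f_2)$. It is described by difference bounds, so the sum is circular. A cyclic interval of the whole list meets each part in a cyclic interval, so the table of the sum is found in $O(k^2+1)$ time. By Lemma 1 the closings preserve circularity.

Keep the original indices, starting with $l=0$ and $r=k$. A closing increases $l$ by one, decreases $r$ by one, and applies (2) and (3). Each of these updates has the form

$$M(a,b)\leftarrow\min\{M(a,b)+\delta,\ q(a)+p(b)\}\qquad(l\le a\le b\le r).$$

The number $\delta$ and the vectors $p,q$ are determined by row $l$ and column $r$ of the two arrays. We read these before either array is updated.

Say that $(a,b)$ is *overwritten* if $q(a)+p(b)<M(a,b)+\delta$. We claim that if $(a,b)$ is overwritten, then so are $(a,b+1)$ and $(a-1,b)$, when they are in range.

Consider (2). Here $p(b+1)-p(b)$ is the increment of $f$ when terminal $b+1$ is added to $T\setminus(b,r]$. That set contains $(a,b]$, so by submodularity

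$$p(b+1)-p(b)\le A(a,b+1)-A(a,b).$$

Likewise $q(a-1)-q(a)$ is the increment when terminal $a$ is added to $T\setminus(l,a]$, and so it is at most $A(a-1,b)-A(a,b)$. This proves the claim for (2), and complementation proves it for (3). The overwritten entries thus form a staircase, with a suffix of each row.

We store each array as follows. All entries are kept relative to a common offset, so adding $\delta$ takes constant time. The initial array and the vectors $p,q$ of every closing are retained. Each row is divided into segments of consecutive columns. A segment is labelled by the closing that last overwrote it, or as initial. The segments of a row form a stack with the rightmost on top.

Given its segment, an entry is evaluated in constant time. After popping the segments that start beyond $r$, we can read column $r$ from the tops of the stacks, and row $l$ from its own stack, in $O(k)$ time.

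To update the array, set a pointer $b=r$ and take the rows in the order $a=r,r-1,\dots,l$. When row $a$ is reached, the claim shows that its entries beyond column $b$ are overwritten. While $b\ge a$, do the following:

1. Pop the segments of row $a$ that start beyond $b$.
2. Evaluate $(a,b)$ from the top segment.
3. If $(a,b)$ is overwritten, decrease $b$. Otherwise leave the loop.

Then push the segment of columns $b+1,\dots,r$, if it is nonempty, after popping any segment that it covers.

The pointer never increases, and at most one segment is pushed in each row. Charging pops to pushes, a closing costs $O(k)$. At the end we write out both arrays in $O(k^2+1)$ time. ■

### Decomposition into Discs

A *disc* is a closed disc on the sphere whose boundary avoids the nodes and crosses wires transversally. The crossing points are its terminals, and $k(\Delta)$ is their number. A *chord* is a simple curve through a disc that joins two boundary points other than terminals. It also avoids nodes and crosses wires transversally. A chord cuts the disc into two discs, and it may cross a wire more than once.

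Recursive use of separators ordinarily creates regions with holes, to which Lemma 2 does not apply. Decompositions without holes go back to Seymour and Thomas (1994), who control the largest boundary. We need to control the sum of the squares. To do so we allow unbalanced cuts, and find each cut by searching only near the boundary.

Let $\Delta$ be a disc with at least one terminal. Let $H$ be the plane graph formed by the boundary circle and the part of the wiring in $\Delta$. Its vertices are the terminals and the nodes in $\Delta$. It is connected and has maximum degree three.

The *level* of a face of $H$ is its distance, in the dual graph, from the face outside $\Delta$. The level of an edge is the smaller of the levels of its two sides. Let $e_j$ be the number of edges of level $j$, and let $\mathrm{vol}(j)=e_0+\dots+e_j$. Since degrees are at most three, the levels of the faces at any one vertex differ by at most one.

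The next lemma is a local form of the fundamental cycle argument of Lipton and Tarjan (1979).

**Lemma 3** *Let $j\ge1$, and mark $m\ge2$ vertices of $H$, each incident with an edge of level less than $j$. In $O(\mathrm{vol}(j))$ time one can find a chord that crosses wires at most $2j+1+e_j$ times and has at least $m/4$ marked vertices on each side.*

**Proof:** A breadth-first search of the faces finds the subgraph $H_j$ formed by the edges of level at most $j$. It is the union of the boundaries of the faces of level at most $j$, so it is connected. Call its other faces *pockets*.

No edge of $H_j$ has pockets on both sides. Since degrees are at most three, no vertex has two corners in pockets. Hence each pocket is bounded by a simple cycle of edges of level $j$. All faces of $H$ at a marked vertex have level at most $j$, so these cycles contain no marked vertex.

Take the breadth-first tree of the faces, and attach each pocket to it as a leaf. The edges of $H_j$ not crossed by this tree form a spanning tree of $H_j$. Some edge $e$ of the spanning tree has at least $m/4$ marks on each side. Otherwise, direct each edge toward its heavier side and consider a vertex with no outgoing edge. Its at most three branches each have fewer than $m/4$ marks, so $m<4$. The branches then have no marks at all, which contradicts $m\ge2$.

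The dual of $e$ closes a cycle with the breadth-first tree. This cycle is a simple closed curve that separates the two parts of the spanning tree. If it passes through the outside face, its part in $\Delta$ is a chord. If not, open it at its face of least level, and run both ends side by side along the tree to the boundary. Either way we have a chord that separates the marks as required and crosses at most $2j+1$ wires of $H_j$.

This chord visits at most one pocket, since pockets are leaves and only one side of $e$ can be a pocket. Reroute it just outside the boundary of that pocket. This adds at most $e_j$ crossings and moves no marked vertex to the other side. The chord now avoids all of $H$ outside $H_j$. ■

**Lemma 4** *Given a wiring with $N\ge2$ nodes, one can in $O(N\log N)$ time subdivide its wires by equality nodes and construct a hierarchy of discs with the following properties.*

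1. *The two top discs are complementary.*
2. *Each disc that is not a leaf is cut by a chord into its two children.*
3. *Each leaf contains exactly one node, and has one terminal for each wire of that node and no others.*
4. *The sum of $k(\Delta)^2$ over all the discs is $O(N\log N)$.*

**Proof:** Begin with a small disc around one node and the complementary disc. Every disc we create contains some but not all of the wiring, and so has a terminal.

To process a disc with $k$ terminals, put $\rho_0=\max\{\lceil k/100\rceil,150\}$. Let $\rho$ be the first number in $\rho_0,2\rho_0,4\rho_0,\dots$ with $\mathrm{vol}(2\rho)\le4\rho^2$. Each trial search is stopped once it has seen too many edges, so $\rho$ is found in $O(\rho^2)$ time.

Choose $j\in(\rho,2\rho]$ with $e_j\le4\rho$. For this $j$, Lemma 3 gives a chord with at most $9\rho$ crossings. Finding the chord and cutting along it take $O(\rho^2)$ time. There are three cases.

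*Case 1: $\rho>\rho_0$.* The previous trial failed, so $\mathrm{vol}(\rho)>\rho^2$. The edges of level at most $\rho$ therefore have at least $2\rho^2/3$ distinct ends. Since $\rho^2\ge4\rho_0^2\ge6k$, at least $\rho^2/2$ of these ends are nodes. Mark these nodes and cut. Each child contains at least $\rho^2/8$ nodes.

*Case 2: $\rho=\rho_0>150$.* Here $k>15000$, so $9\rho\le k/10$. Mark the terminals and cut. The numbers of terminals of the children satisfy

$$k_1^2+k_2^2\le\left(\tfrac34+\tfrac1{10}\right)^2k^2+\left(\tfrac14+\tfrac1{10}\right)^2k^2<0.85\,k^2 .$$

*Case 3: $\rho=\rho_0=150$.* If the disc has at least two nodes, then two nodes lie within two edges of a terminal. Mark two such nodes and cut, so that each child contains a node.

Otherwise the disc has at most one node and at most $15000$ terminals. Each component of the wiring inside it is a bare piece of wire, or the node with its pieces of wire. Separate the components by $O(1)$ chords that cross nothing, and put an equality node on each bare piece. The resulting discs are leaves.

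It remains to bound the sum of $\rho^2$ over the cuts made by Lemma 3. In Cases 1 and 3, $\rho^2$ is at most a constant times the number of original nodes in the smaller child. A node lies in the smaller child at most $\log_2N$ times. These cuts therefore contribute $O(N\log N)$.

For Case 2, consider the sum of $k^2$ over the discs not yet cut by Lemma 3. It starts at $O(1)$. A cut in Case 1 or 3 raises it by $O(\rho^2)$, because $k\le100\rho$. A cut in Case 2 lowers it by at least $0.15k^2\ge0.15\rho^2$. So Case 2 also contributes $O(N\log N)$.

These bounds hold at every stage, so the process ends. Each child has at most $109\rho$ terminals, and the running time and property 4 follow. ■

## Efficient Algorithms for the Sensitivity Problems

For a disc $\Delta$ of the hierarchy, or the complement of one, define $f_\Delta(S)$ to be the least total cost of the nodes in $\Delta$ when exactly the terminals in $S$ are on.

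Suppose two discs meet in one boundary arc. List the terminals of each counterclockwise, beginning with the common arc for the first disc and ending with it for the second. In the combined list the first and last terminals lie on the same wire, as do the second and the next to last, and so on along the arc. Lemma 2 therefore computes the table of the union from the two tables, and shows that circularity is preserved.

### Problem 1: Ranging Every Parameter

**Theorem 1** *Planar Cut: All Conditional Optima can be solved deterministically in $O(n\log n)$ time.*

**Proof:** Form the wiring and apply Lemma 4. A leaf has at most three terminals, so its function is circular and its table is the cost of its node. Working upward, compute the table of every disc from those of its children.

Now work downward and compute the table of the complement of every disc. For the two top discs this is already known. If $\Delta$ has children $\Delta_1,\Delta_2$, then the complement of $\Delta_1$ is the union of $\Delta_2$ and the complement of $\Delta$. These two discs meet in one arc, so Lemma 2 applies.

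The work at $\Delta$ is $O(k(\Delta)^2+k(\Delta_1)^2+k(\Delta_2)^2)$, and the total is $O(n\log n)$.

At a leaf, the table of the complement covers every setting of the wires of its node. Adding the cost of the node gives the optimum of the wiring subject to each such setting. At the weight nodes and border nodes these are the required values. ■

Every number computed is a sum of polynomially many data values and their negatives, so the algorithm is strongly polynomial.

**Corollary 1** *Consider either harvesting model on a planar bipartite cell structure with nonnegative border parameters. In $O(n\log n)$ total time one can find an optimal layout and, for every parameter varied alone:*

1. *the optimal value as a function of that parameter;*
2. *the exact range over which the layout stays optimal;*
3. *the least number of cells that must be changed to regain optimality outside that range.*

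**Proof:** The smallest minimizer $X^*$ consists of the vertices whose exclusion raises the optimum. It gives the layout.

Each parameter enters the objective multiplied by $\chi$ or $-\chi$, where $\chi\in\{0,1\}$ depends on one cell or on two adjacent cells. Theorem 1 gives the best value $M_i$ among the layouts with $\chi=i$. If the coefficient of $\chi$ is increased by $\delta$, the optimal value becomes $\max\{M_0,M_1+\delta\}$. This proves parts 1 and 2.

Outside the range, the optimal layouts are the best ones with the opposite value of $\chi$. Run the algorithm again with $w$ increased by an infinitesimal $\varepsilon$ on $X^*$ and decreased by $\varepsilon$ elsewhere. Numbers are now pairs, compared lexicographically. Up to a constant, this adds $\varepsilon|X\triangle X^*|$ to $F$, so the coefficients of $\varepsilon$ give part 3. ■

An example appears in the appendix.

### Problem 2: Revising One Part of the Forest

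**Theorem 2** *Let $G$ be a rectangular grid. After $O(n\log n)$ preprocessing, the following holds for every $\ell\times\ell$ square of cells, $\ell\ge2$. Replace the weights of its cells by any real numbers, and the capacities between its cells by any nonnegative numbers. Then the new minimum of $F$ can be found in $O(\ell^2\log\ell)$ time.*

*The cells on which the smallest minimizer changes can be listed in $O(L^2\log L)$ time, where $L$ is the side of the smallest square containing both them and the revised square. Each revision is applied to the original data.*

**Proof:** Treat $\Omega$ as a symbolic infinite number, so that it is large enough for any revision. Draw the tree of each cell inside that cell, together with the border nodes of its north and east borders. One wire then crosses each border. The table of a cell is built by a bounded number of joins.

For $s$ a power of two, tile the plane by $s\times s$ *blocks*, aligned with a corner of the forest. A *window of order $s$* is a $2\times2$ array of these blocks. Every square of cells of side at most $s$ lies in a window of order $s$. In particular, each window of order $s$ lies in one of order $2s$.

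Compute the tables of the blocks that meet the forest, in increasing order of $s$. Then compute the tables of the complements of the windows that meet the forest, in decreasing order of $s$. Start from a large window that contains the forest and all such windows of the next lower order.

To pass from a window of order $2s$ to one of order $s$ inside it, join twelve blocks to the complement. Peel them off one at a time, row by row and then column by column, so that each join is along one arc.

Let the forest be $n_1\times n_2$ with $n_1\le n_2$. For each $s=O(n_2)$ there are $O((1+n_1/s)(1+n_2/s))$ joins, each with $O(\min\{s,n_1\})$ terminals. This is $O(n)$ work for each $s$, and $O(n\log n)$ in all. We also store the original smallest minimizer.

Given a revision, choose a window of order $s=O(\ell)$ that contains it. Bisect the window recursively and run both passes of Theorem 1 inside it, using the stored table for its complement. This takes $O(s^2\log s)$ time. It gives the new optimum of the whole forest and the conditional optima for every cell in the window. Hence it also gives the new smallest minimizer within the window.

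Suppose no cell on the rim of the window has changed. The cells outside then face the same problem as before, and none of them changes. Otherwise, double $s$ and repeat with a window that contains a square of side $s$ centered on the revision. The process stops with $s=O(L)$, and the times form a geometric series. ■

### Maximum Flows

Regard a vertex with $w(v)>0$ as a source that can supply up to $w(v)$, and a vertex with $w(v)<0$ as a sink that can absorb up to $-w(v)$. Large weights model unlimited sources and sinks. Let $w^+$ be the total supply. By the max-flow min-cut theorem, the maximum flow value is $w^++\min F$. The flow itself can be recovered from the tables.

**Theorem 3** *A maximum flow in a directed planar network with $n$ vertices, nonnegative real capacities, and any number of sources and sinks can be found deterministically in $O(n\log n)$ time.*

**Proof:** Run the upward pass of Theorem 1 and join the two top discs. Every wire $e$ is then closed exactly once. Let $\gamma_e$ be the number $\gamma$ of that closing. Every node costs zero when its wires are off, so (4) gives

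$$\min F=\sum_e\min\{0,\gamma_e\}.\tag{5}$$

Before each closing, record the first row and last column of both arrays. This takes $O(k)$ further time.

Now undo the closings in reverse order, starting from the empty vector and maintaining a point of the current base polytope. Use the notation of Lemma 1, and let $\pi_1,\dots,\pi_{k-1}$ describe a point of $\mathcal B(f')$. By (4), these numbers satisfy the inequalities (1) among themselves. From the recorded entries, compute

$$\pi_j=\min_{1\le a\le k-1}\{\pi_a+D(a,j)\}\qquad(j=0,k).$$

By the triangle inequality all of (1) now holds. We have extended the point to some $y\in\mathcal B(f)$ in $O(k)$ time, and $y(Z)=y(T)-y(T')=\gamma$. A point of $\mathcal B(f_1+f_2)$ splits into points of $\mathcal B(f_1)$ and $\mathcal B(f_2)$, so the process continues down to the leaves.

We end with a point in the base polytope of each node, such that the coordinates at the two ends of each wire $e$ sum to $\gamma_e$. At the border node of $\{u,v\}$ the point is $(\phi,-\phi)$ with $-c(v,u)\le\phi\le c(u,v)$. Take $\phi$ as the net flow from $u$ to $v$, and let $\mathrm{out}(v)$ be the resulting net outflow at $v$.

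The coordinates at an equality node sum to zero, and the coordinate at the weight node of $v$ is $-w(v)$. So the numbers $\gamma_e$ on the wires belonging to $v$ sum to $\mathrm{out}(v)-w(v)$. By (5),

$$\sum_v\max\{0,\,w(v)-\mathrm{out}(v)\}\le-\min F.$$

Add a super source and a super sink, and saturate their arcs. The left side above is then the total excess at the vertices. Cancel flow cycles in $O(n\log n)$ time (Sleator and Tarjan 1983). In reverse topological order, remove each excess by reducing incoming flow. Then, in topological order, remove each deficit by reducing outgoing flow.

The first sweep returns at most $-\min F$ units to the super source, and the second returns none. The result is a feasible flow of value at least $w^++\min F$, so it is maximum. ■

**Corollary 2** *In a directed planar graph with $n$ vertices, each of the following can be computed in $O(n\log n)$ time:*

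1. *the vitalities of all arcs, for any given sources and sinks;*
2. *the maximum flow values from a given set of sources to each other vertex;*
3. *shortest paths from one vertex under arbitrary real lengths, or the fact that a negative cycle exists.*

**Proof:** After deletion of the arc $(u,v)$, the minimum of $F$ is the smaller of its old value and $\min\{F(X):u\in X,\ v\notin X\}-c(u,v)$. This proves part 1.

For part 2, give weight zero to every vertex that is not a source. The flow value to $t$ is $w^++\min\{F(X):t\notin X\}$.

Part 3 uses the duality of Miller and Naor (1995). Let $d$ be the lengths. Make the graph connected and supply missing reverse arcs, using lengths so large that no new negative cycle arises. There is no negative cycle if and only if some potential satisfies $-d(v,u)\le\pi(v)-\pi(u)\le d(u,v)$ on every edge.

Potential differences are exactly the circulations of the planar dual. One maximum flow in the dual, with several sources and sinks, finds a circulation within these bounds or shows that none exists. Dijkstra's algorithm on the original arcs, with reduced lengths, completes the computation. ■

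For part 3, the best published bounds known to us are $O(n\log^2n/\log\log n)$ for real lengths (Mozes and Wulff-Nilsen 2010) and $O(n\log(nC))$ for integer lengths at least $-C$ (Karczmarz 2024).

## Concluding Remarks

We have shown that every parameter of a planar cut problem can be ranged in $O(n\log n)$ total time. The proof of Theorem 1 uses only that each node has a submodular cost on at most three wires. It therefore also covers submodular terms for three cells that meet at a point. Some limits should be noted.

1. The harvesting results need a bipartite cell structure. On general planar structures *Generalized Independent Set* is NP-hard, as it contains planar *Independent Set*.

2. Corollary 1 gives the value of each alternative layout and its distance from the current one. It does not list all these layouts, whose total size can be quadratic. Any one of them can be found by another run, or on a grid by Theorem 2.

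3. Simultaneous changes at distant places are covered only through a square that contains them all. We do not know whether two such changes can be evaluated exactly in polylogarithmic time after nearly linear preprocessing. This includes a question of Łącki et al. (2012) on maximum flow oracles.

4. The algorithms have not been tested computationally. The constants in Lemma 4 are large, but on a grid that lemma can be replaced by plain bisection.

## Appendix 1. A Numerical Example of Ranging

**Instance:** We take the first example of Hochbaum and Pathria. The cells of a $3\times3$ grid are numbered row by row, with $H_i=i$ and every $C_e=2$. The optimal layout is $\{2,4,6,7,8,9\}$, with value $28$.

**Solution:** The quantities of Corollary 1 for the cell benefits are as follows.

| Cell $i$ | Best value with its decision reversed | Layout stays optimal for | Fewest cells changed outside the range |
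|---|---|---|---|
| 1 | 27 | $H_1\le2$ | 5 |
| 2 | 27 | $H_2\ge1$ | 2 |
| 3 | 27 | $H_3\le4$ | 1 |
| 4 | 27 | $H_4\ge3$ | 5 |
| 5 | 27 | $H_5\le6$ | 5 |
| 6 | 27 | $H_6\ge5$ | 6 |
| 7 | 25 | $H_7\ge4$ | 1 |
| 8 | 25 | $H_8\ge5$ | 6 |
| 9 | 23 | $H_9\ge4$ | 1 |

If $H_7$ falls below $4$, it is enough to leave cell 7 standing. If $H_8$ falls below $5$, the nearest optimal layout is $\{1,3,5,6,7,9\}$, which differs in six of the nine cells.
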